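\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ent}{\mathsf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TAP}{TAP}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Selective Networks for Tight Variational Inference\\ in the Sherrington--Kirkpatrick Model at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference gives lower bounds on the log partition function, but for strongly coupled, frustrated models it has been unclear whether a tractable variational family can make these bounds tight. We show that it can for the Sherrington--Kirkpatrick model. At every temperature and external field, and for every $\varepsilon>0$, there is an autoregressive distribution of constant depth whose Evidence Lower Bound (ELBO) is within $\varepsilon n$ of $\log Z$, where $n$ is the number of variables. It supports exact sampling and density evaluation in $O(n^2)$ time. It can also be found in $O(n^2)$ time whenever the Parisi measure is supported on an interval. This includes zero field at every temperature, even in the glassy phase, where stable sampling algorithms are known to fail. The main step is a construction that realizes the Thouless--Anderson--Palmer (TAP) free energy, Onsager correction included, as the ELBO of an explicit distribution. This ELBO can be evaluated to within $\varepsilon n$ in polynomial time without sampling. The result is a deterministic lower bound on $\log Z$ that is valid on every instance and asymptotically tight on almost all of them.
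\end{abstract}

\section{Introduction}

Approximate inference in discrete graphical models usually involves a choice between a guarantee and accuracy. Variational methods return a lower bound on the log partition function, together with a distribution that attains the bound. Message passing methods, such as Loopy Belief Propagation and the TAP approximation~\citep{tap}, are often more accurate, but in general they return neither.

Shih and Ermon~\citep{shih} asked for an expressive variational family whose ELBO can be computed without sampling. They proposed selective sum-product networks, and found that on Ising models with random couplings these circuits improve on mean-field and compete with message passing. Their evidence for accuracy is experimental. It leaves open whether a family with a sampling-free ELBO can be provably tight on random Ising models of arbitrary interaction strength.

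We study this question for the dense random Ising model of Sherrington and Kirkpatrick (SK)~\citep{sk}. Here mean-field loses a constant per variable even at weak coupling. The TAP free energy adds the missing Onsager correction, but it is not defined as the ELBO of a distribution, and it can exceed $\log Z$. Efficient samplers are known only in the replica-symmetric phase. At zero field and inverse temperature $\beta>1$, no algorithm that is stable under perturbations of the couplings can sample from the model, even approximately in Wasserstein distance~\citep{ams}. In that phase one can find near-ground states and approximate TAP solutions~\citep{montanari}. These are single points, and a product distribution centered at a TAP solution still misses the whole Onsager correction.

In this paper, we show that variational inference remains asymptotically exact in the glassy phase. We keep the selectivity of the circuits in~\citep{shih}, which gives a chain rule for the entropy, and replace decomposability by a bound on depth and spectral norm. Our distribution draws the variables in a constant number of blocks. After each block, one step of message passing moves the conditional means of the remaining variables. With the right block sizes, each move gains twice as much energy as it loses entropy, and the net gain is the Onsager correction.

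Our contributions are as follows:
\begin{itemize}
\item We prove that, at every temperature and field, the SK model $p$ has a constant-depth autoregressive approximation $q$ with $\KL(q\|p)\le\varepsilon n$ (Theorem~\ref{thm:sk}). A deterministic $O(n^2)$ algorithm finds $q$ when the Parisi measure has interval support. This is known to hold at zero field for all $\beta$, and at nonzero field up to the de Almeida--Thouless line.
\item We show that the TAP free energy of a vector $m$ is attained by an ELBO whenever the entries of $m$ satisfy a one-dimensional condition (Theorem~\ref{thm:tap}). The statement holds for all $m$ simultaneously, so it does not matter how $m$ was found. It also allows arbitrary fields of bounded mean square and bounded low-rank spikes in the couplings.
\item To turn these distributions into certificates, we show that their ELBO can be evaluated to within $\varepsilon n$ in deterministic polynomial time, with no randomness assumption on the couplings (Theorem~\ref{thm:eval}).
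\end{itemize}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal W_2$ for the Wasserstein distance. The empirical law of the entries of a vector $m$ is $\hat\nu_m$. ``With high probability'' means with probability tending to one as $n\to\infty$, all other parameters being fixed. Running times count arithmetic operations. Evaluating a fixed function of a bounded number of real arguments counts as one operation.

\subsection{Variational Inference}

An Ising model on $\{-1,1\}^n$ has density $p(x)=e^{v(x)}/Z$, where $v(x)=\frac12\ip{x}{Jx}+\ip{b}{x}$ and $J$ is symmetric. The ELBO of a distribution $q$ is
\[
\Lc(q)=\E_{x\sim q}[v(x)]+H(q)=\log Z-\KL(q\|p).
\]
Let $\ent(u)$ be the entropy of a $\pm1$ variable with mean $u$. Then $\ent''(u)=-1/(1-u^2)$ and $\ent(\tanh x)=\log 2\cosh x-x\tanh x$.

\subsection{The Sherrington--Kirkpatrick Model}

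Let $W$ be a random symmetric matrix with density proportional to $\exp(-n\|W\|_F^2/4)$. Its off-diagonal entries have variance $1/n$, and $\|W\|\le3$ with high probability. The SK model with inverse temperature $\beta>0$ and field $h$ has $J=\beta W$ and $b=h\mathbf 1$. By symmetry we take $h\ge0$. For $m\in[-1,1]^n$, the TAP free energy is
\[
\TAP(m)=v(m)+\sum_{i}\ent(m_i)+\frac{n\beta^2}{4}\Big(1-\frac{\|m\|^2}{n}\Big)^2 .
\]
The last term is the Onsager correction.

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(t)=\zeta([0,t])$, and let $\Phi$ and $X$ solve
\begin{align}
\partial_t\Phi+\tfrac{\beta^2}{2}\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)&=0, & \Phi(1,x)&=\log2\cosh x,\label{eq:pde}\\
dX_t&=\beta^2\zeta(t)\Phi_x(t,X_t)\,dt+\beta\,dB_t, & X_0&=h,\nonumber
\end{align}
where $B$ is a Brownian motion. We use the following known facts.
\begin{itemize}
\item[(F1)] $\Phi(t,\cdot)$ is smooth and even, with $|\Phi_x|<1$ and $0<\Phi_{xx}\le1$. The function $\Phi_x$ depends continuously on $\zeta$, from the weak topology to the uniform norm. The process $M_t=\Phi_x(t,X_t)$ satisfies $dM_t=\beta\Phi_{xx}(t,X_t)\,dB_t$~\citep{ac1,ac2,jt}.
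\item[(F2)] In probability, $\frac1n\log Z\to\Pc:=\min_\zeta\{\Phi(0,h)-\frac{\beta^2}{2}\int_0^1t\zeta(t)\,dt\}$~\citep{talagrand}. The minimizer is unique~\citep{ac2}. It is called the \emph{Parisi measure}, and from now on $\zeta$ denotes it.
\item[(F3)] For $t$ in the support of $\zeta$, we have $\E M_t^2=t$ and $\beta^2\E\Phi_{xx}(t,X_t)^2\le1$~\citep{ac1,jt}.
\item[(F4)] The support of $\zeta$ is an interval, possibly a single point, for $h=0$ and every $\beta$~\citep{lop-frsb}. It is a single point for $h>0$ up to the de Almeida--Thouless line~\citep{lop-at}.
\end{itemize}

\section{Selective Networks as the Variational Distribution}

A selective circuit has no hidden randomness: every choice made during sampling can be read off from the output. Our family has the same property, but computes the probabilities of these choices with a shallow network.

\begin{definition}
A \textbf{selective $(K,L)$-network} consists of a partition of $[n]$ into blocks $I_0,\dots,I_{K-1}$, matrices $A_k$ with $\|A_k\|\le L$, and $L$-Lipschitz functions $\pi_i$ and $\phi_{k,i}$ with $|\pi_i|\le1$ and $|\phi_{k,i}|\le L$. Starting from $x=0$, it performs two steps in each round $k=0,\dots,K-1$:
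\begin{enumerate}
\item For each $i\in I_k$ independently, draw $x_i\in\{-1,1\}$ with mean $\mu_i=\pi_i(z^1_i,\dots,z^k_i)$.
\item Set $f^k_i=\phi_{k,i}(z^1_i,\dots,z^k_i,x_i)$ for all $i\in[n]$, and set $z^{k+1}=A_kf^k$.
\end{enumerate}
We identify the network with the law $q$ of the final $x$.
\end{definition}

Each $\mu_i$ is a function of the variables in earlier blocks. Therefore $q(x)=\prod_i\frac{1+x_i\mu_i}{2}$, sampling and density evaluation take $O(Kn^2)$ time, and
\begin{equation}\label{eq:elbo}
\Lc(q)=\E\Big[v(x)+\sum_i\ent(\mu_i)\Big].
\end{equation}
We always realize the draws as $x_i=\sign(\mu_i-U_i)$, with the $U_i$ independent and uniform on $[-1,1]$.

\subsection{Deterministic Computation of the ELBO}

Without decomposability we cannot compute~\eqref{eq:elbo} in one pass through a circuit. We can instead average over a fixed set of polynomially many points. The points come from the generator of Meka and Zuckerman~\citep{mz}. For fixed $k$, it gives an explicit multiset of $N^{O(1)}$ points in $\{-1,1\}^N$ on which $\Prob(P\ge0)$ is within $1/k$ of its value under the uniform distribution, for every polynomial $P$ of degree at most $k$.

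\begin{theorem}\label{thm:eval}
For all $K,L$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given an Ising model with $\|J\|\le L$ and $\|b\|\le L\sqrt n$ and a selective $(K,L)$-network $q$, computes $\Lc(q)$ to within $\varepsilon n$.
\end{theorem}

\begin{proof}
First, we make the network Lipschitz. Let $\hat\ent$ be a bounded Lipschitz function on $\mathbb R$ that is within $\varepsilon/4$ of $\ent$ on $[-1,1]$. Write $U_i=\sum_{j\ge1}2^{-j}\omega_{ij}$ with independent uniform signs $\omega_{ij}$, and let $\hat U_i$ be the sum of the first $l$ terms. Run the network with each draw replaced by $\hat x_i=2^l(\hat\mu_i-\hat U_i)$, clipped to $[-1,1]$, where hats mark the modified run. Since $U_i$ is independent of $(\mu_i,\hat\mu_i)$,
\[
\Prob(\hat x_i\ne x_i)\le\E|\hat\mu_i-\mu_i|+2^{1-l}.
\]
All other steps are Lipschitz. By induction over rounds, $\frac1n\E(\|\hat x-x\|^2+\|\hat\mu-\mu\|^2)\to0$ as $l\to\infty$, at a rate depending only on $K$ and $L$. So for a constant $l$, the mean of $\Psi(\omega)=v(\hat x)+\sum_i\hat\ent(\hat\mu_i)$ over $\omega\in\{-1,1\}^{ln}$ is within $\varepsilon n/2$ of $\Lc(q)$.

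Call a distribution $\Dc$ of $\omega$ \emph{$k$-uniform} if it is $k$-wise independent and has the property of the generator above. The uniform distribution is $k$-uniform. So is the coordinatewise product of the generator's output with an independent $k$-wise independent vector, and this can be taken to have polynomial support. The algorithm outputs $\E_\Dc\Psi$ for this last distribution, with $k$ a large constant.

Call a vector $y(\omega)$ \emph{approximable} if for every $\delta>0$ there are constants $D,k$ and a vector $P$ of polynomials of degree at most $D$ such that $\E_\Dc\|y-P\|^2\le\delta n$ for all $k$-uniform $\Dc$. The constants may depend only on $K,L,\varepsilon,\delta$. The vector $\hat U$ is approximable, and multiplication by a matrix of bounded norm preserves approximability.

Next, we show that bounded Lipschitz maps applied at each site also preserve it. Let $y=(y_i)_{i\le n}$ be approximated by $P$, where each $y_i$ has bounded dimension and $\|y\|^2=O(n)$. Let each $\psi_i$ be $\Lambda$-Lipschitz and bounded by $\Lambda$. It suffices to approximate $(\psi_i(P_i))_i$. Only $O(n/C)$ sites have $\E\|P_i\|^2>C$, and at these sites we use the zero polynomial. At every other site, the total influence of $\psi_i(P_i)$ is at most $\Lambda^2DC$. Its Fourier truncation $Q_i$ at degree $D'$ therefore satisfies $\E(\psi_i(P_i)-Q_i)^2\le\Lambda^2DC/D'$~\citep{odonnell}. We choose $C$ large and then $D'$ large.

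It remains to see that $\E_\Dc(\psi_i(P_i)-Q_i)^2-\E(\psi_i(P_i)-Q_i)^2\to0$ as $k\to\infty$, uniformly over all such $\psi_i,P_i,\Dc$ and $n$. Suppose that a sequence violates this. By hypercontractivity and $k$-wise independence, $(P_i,Q_i)$ has bounded fourth moments under both distributions. Along a subsequence, both of its laws converge weakly and $\psi_i$ converges locally uniformly. For each linear combination of $(P_i,Q_i)$, the two distribution functions differ by at most $1/k$. The two limit laws thus agree by the Cram\'er--Wold theorem. By uniform integrability the two expectations have the same limit, a contradiction.

Finally, by induction $\hat x$ and $(\hat\ent(\hat\mu_i))_i$ are approximable. Hence $\Psi$ is within $O(\sqrt\delta)\,n$ in $L^1(\Dc)$ of one polynomial of degree $2D$, for every $k$-uniform $\Dc$. When $k\ge2D$, the mean of this polynomial does not depend on $\Dc$. Taking $\delta$ small gives $|\E_\Dc\Psi-\E\Psi|\le\varepsilon n/2$.
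\end{proof}

\section{Efficient Construction of Selective Networks}\label{sec:construct}

We now build a network whose mean is close to a given vector $m$ and whose ELBO reaches $\TAP(m)$.

The following informal picture explains the design. As variables are drawn, the vector $N$ of conditional means moves from $m$ to a corner of the cube. Use $t=\|N\|^2/n$ as time. We let the conditional mean of each undrawn variable respond to the changes in its cavity field, so that it follows $dM_t=\beta(1-M_t^2)\,dB_t$. Drawn variables have $N_i^2=1$, so the undrawn fraction $a(t)$ must satisfy $a(t)\,\E(1-M_t^2)=1-t$. The energy per variable then rises at rate $\beta^2(1-t)$, and the entropy falls at half this rate. The difference integrates to the Onsager correction. The one constraint is that a variable, once drawn, stays drawn.

\begin{definition}\label{def:adm}
Let $\nu$ be a law on $[-1,1]$ with second moment $r<1$. Let $dM_t=\beta(1-M_t^2)\,dB_t$ on $[r,1]$ with $M_r\sim\nu$, and put
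\[
V(t)=\E(1-M_t^2),\qquad S(t)=\E(1-M_t^2)^2,\qquad a(t)=\frac{1-t}{V(t)} .
\]
The law $\nu$ is \textbf{admissible} if $a$ is nonincreasing on $[r,1]$.
\end{definition}

Since $V'=-\beta^2S\ge-\beta^2V$, the function $V$ is positive and $a$ is continuously differentiable, with $a(r)=1$ and $a(1)=0$. Admissibility says that $V-\beta^2(1-t)S\ge0$. This expression equals $(1-r)(1-\beta^2S(r))$ at $t=r$, and its derivative is $-\beta^2(1-t)S'$. Also $S\le V$. So each of the following is sufficient:
\begin{equation}\label{eq:suff}
\text{(i) }\ \beta^2(1-r)\le1,\qquad\qquad\text{(ii) }\ \beta^2S(r)\le1\ \text{ and }\ S'\le0\text{ on }(r,1].
\end{equation}
The inequality $\beta^2S(r)\le1$ is Plefka's condition~\citep{plefka}.

\paragraph{The scalar model.}
Fix an admissible $\nu$ and a power of two $K\ge2$. Let $\delta=(1-r)/K$, $t_k=r+k\delta$ and $G_k=(B_{t_k}-B_{t_{k-1}})/\sqrt\delta$. Generate $M_r$ by applying the quantile function of $\nu$ to a uniform $\xi\in(0,1)$, and let $\sigma=\lceil K\xi\rceil$. Define
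\[
\bar M_k=\bar M_k(\sigma,G_1,\dots,G_k)=\E[M_{t_k}\mid\sigma,G_1,\dots,G_k].
\]
Let $\kappa\in\{0,\dots,K-1\}$ be independent of these variables, with $\Prob(\kappa\ge k)=a_k$, where $a_0=1$ and $a_k=(1-\delta)a(t_k)$ for $k\ge1$. This is possible because $\nu$ is admissible. With an independent uniform $U\in[-1,1]$, set $N_{-1}=\bar M_0$ and, for $0\le k<K$,
\[
N_k=\begin{cases}\bar M_k&k<\kappa,\\ \sign(\bar M_\kappa-U)&k\ge\kappa,\end{cases}
\qquad d_k=\E(N_k-N_{k-1})^2,\qquad F_k=\frac{N_k-N_{k-1}}{\sqrt{d_k}} .
\]
Lemma~\ref{lem:scalar} shows that $d_k>0$. Put $c_0=0$ and $c_k=\E[F_kG_k]$ for $k\ge1$. None of these objects depends on $n$.

\begin{algorithm}[t]
\caption{Sampling from the selective network centered at $m$}\label{alg:net}
\DontPrintSemicolon
\KwIn{Couplings $J$, a vector $m\in[-1,1]^n$, and the scalar model of an admissible law $\nu$.}
\KwOut{A sample $x\in\{-1,1\}^n$.}
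Sort the sites by increasing $m_i$ and split them into $K$ equal groups; let $\sigma_i$ be the group of $i$\;
Split each group in proportions $\Prob(\kappa=k)$; let $\kappa_i$ be the part containing $i$\;
$N^{-1}_i\gets\bar M_0(\sigma_i)$ for all $i$, and $f^{-1}\gets0$\;
\For{$k\gets0$ \KwTo $K-1$}{
  \For{$i\in[n]$}{
    \lIf{$\kappa_i=k$}{draw $x_i$ with mean $\mu_i=\bar M_k(\sigma_i,g^1_i,\dots,g^k_i)$}
    \leIf{$\kappa_i\le k$}{$N^k_i\gets x_i$}{$N^k_i\gets\bar M_k(\sigma_i,g^1_i,\dots,g^k_i)$}
  }
  $f^k\gets(N^k-N^{k-1})/\sqrt{d_k}$\;
  $g^{k+1}\gets\beta^{-1}Jf^k-c_kf^{k-1}$\;
}
\Return{$x$}
\end{algorithm}

Algorithm~\ref{alg:net} runs a copy of the scalar model at every site, with the Gaussians $G_k$ replaced by messages $g^k_i$ computed from $J$. The sizes in its first two lines are rounded in a way that does not depend on $m$.

\begin{theorem}\label{thm:tap}
For all $\beta,R,\varepsilon>0$ there are constants $K,L,\eta>0$ such that the following holds with high probability over $W$. Consider any Ising model with $\|J-\beta W\|_F\le R$ and $\|b\|\le R\sqrt n$, and any $m\in[-1,1]^n$ such that $\hat\nu_m$ is within $\mathcal W_2$-distance $\eta$ of an admissible law. All of $J$, $b$ and $m$ may depend on $W$. Then Algorithm~\ref{alg:net}, with $\nu$ the law nearest to $\hat\nu_m$ in a fixed finite list, defines in time $O(n^2)$ a selective $(K,L)$-network $q$ with
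\[
\Lc(q)\ge\TAP(m)-\varepsilon n\qquad\text{and}\qquad\|\E_q[x]-m\|^2\le\varepsilon n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tap}. State evolution handles any single $m$ that is independent of $W$. To handle all $m$ at once, we show that the network is insensitive to changes in $W$ of bounded Frobenius norm, and then apply Gaussian isoperimetry.

\section{Tight Bounds at Every Temperature}

\begin{theorem}\label{thm:sk}
Consider the SK model with any $\beta>0$ and $h\ge0$, and let $\varepsilon>0$. There are constants $K,L$ such that:
\begin{enumerate}
\item[(a)] With high probability, there is a selective $(K,L)$-network $q$ with $\Lc(q)\ge\log Z-\varepsilon n$, that is, $\KL(q\|p)\le\varepsilon n$.
\end{enumerate}
If the Parisi measure is supported on an interval, in particular if $h=0$, then also:
\begin{enumerate}
\item[(b)] A deterministic algorithm runs in time $O(n^2)$ and with high probability outputs such a $q$.
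\item[(c)] A deterministic polynomial-time algorithm outputs a number that is at most $\log Z$ for every symmetric matrix $W$, and at least $\log Z-3\varepsilon n$ with high probability.
\end{enumerate}
\end{theorem}

Let $r$ be the largest point in the support of $\zeta$, and let $\nu_*$ be the law of $\tanh X_r$. For $t\ge r$ we have $\Phi(t,x)=\log2\cosh x+\beta^2(1-t)/2$. Hence $M_t=\tanh X_t$ is the process of Definition~\ref{def:adm} for $\nu_*$. By (F3), $\nu_*$ has second moment $r<1$, and $\beta^2S(r)\le1$. We need two lemmas. The first says that the drawing schedule exists everywhere in the phase diagram.

\begin{lemma}\label{lem:adm}
For all $\beta>0$ and $h\ge0$, the law $\nu_*$ is admissible.
\end{lemma}

\begin{proof}
First, suppose that $h>\beta^2r$. Then $r=\E M_r^2\ge\Phi_x(0,h)^2>0$. The function $w(t,x)=\E\sech^2(x+\beta B_{r-t})$ is even and nonincreasing in $|x|$. The drift of $X$ has the sign of $X$, so $w(t,X_t)$ is a supermartingale on $[0,r]$. With $\gamma=\beta^2r$ and a standard Gaussian $G$,
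\[
1-r=\E\sech^2X_r\le w(0,h)\le w(0,\gamma)=1-\E\tanh^2(\gamma+\sqrt\gamma\,G)\le\frac1{1+\gamma}.
\]
The last step compares the optimal and the best linear estimator of a uniform sign observed in Gaussian noise at signal-to-noise ratio $\gamma$. Rearranging and dividing by $r$ gives $\beta^2(1-r)\le1$, which is~\eqref{eq:suff}(i).

Next, suppose that $h\le\beta^2r$, and fix $t\in(r,1]$. By It\^o's formula,
\[
S'(t)=\beta^2\,\E[4\sech^4X_t-6\sech^6X_t].
\]
We show that this expectation is nonpositive whenever $X$ is defined from a finitely supported measure $\zeta$ on $[0,r]$. By the continuity in (F1), the same then holds for the Parisi measure, which gives~\eqref{eq:suff}(ii).

Write the density of $X_s$ as $e^{\zeta(s)\Phi(s,\cdot)}\rho_s$. Between atoms of $\zeta$, the process $X$ is the Doob transform of $\beta B$ by $e^{\zeta\Phi}$, so $\rho_s$ follows the heat flow. At an atom $s$, it is multiplied by the even log-concave function $e^{-\zeta(\{s\})\Phi(s,\cdot)}$ (see also~\citep[Lemma 2.4]{lop-frsb}). It starts from a point mass at $h\ge0$, and both operations preserve the inequality $\rho_s(x)\ge\rho_s(-x)$ for $x\ge0$.

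We also need a bound in the other direction. Let $\mathcal R$ be the class of positive log-concave functions $u$ with $u(x)\le u(-x)$ for $x\ge0$. It is closed under products, dilations and Gaussian convolution. It is also closed under $u\mapsto u(c+\cdot)$ for $c\ge0$: for $x\ge 0$ the point $c-x$ lies between $-c-x$ and $c+x$, so
\[
u(c-x)\ge\min\{u(-c-x),u(c+x)\}=u(c+x).
\]
Write $\rho_s(x)=e^{-(x-h)^2/(2\beta^2s)}u_s(x)$. Before the first positive atom, $u_s$ is constant. The heat flow from time $s$ to time $s'$ gives
\[
u_{s'}(x)\propto\E\,u_s\Big(\tfrac{s}{s'}x+\big(1-\tfrac s{s'}\big)h+\beta\sqrt{s(s'-s)/s'}\;G\Big).
\]
By induction over the atoms, $u_t\in\mathcal R$. Put $\rho=\rho_t$. Since $h\le\beta^2t$, the function $\tilde\rho(x)=e^{-x}\rho(x)$ also lies in $\mathcal R$.

Let $\chi=\sech^3$, so that $\chi''-\chi=8\sech^3-12\sech^5$, and let $C=\rho*\chi$. The density of $X_t$ is proportional to $\rho\cosh$. So the expectation in question is a positive multiple of $C''(0)-C(0)$. Because $-\chi'$ is odd and positive on $(0,\infty)$, we have $C'(0)=-\int\rho\chi'\ge0$. If $x_0$ is the mode of $\tilde\rho$, then $\tilde\rho'(x)(e^x-e^{x_0})\le0$ for all $x$, and hence
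\[
C'(0)-C(0)=\int\tilde\rho'e^x\chi\le e^{x_0}\int\tilde\rho'\chi=-e^{x_0}\int\tilde\rho\chi'\le0 .
\]
Finally, $C$ is a convolution of log-concave functions and so is log-concave. Therefore $C''(0)\le C'(0)^2/C(0)\le C(0)$.
\end{proof}

The second lemma supplies the center $m$. Its proof, in Appendix~\ref{app:center}, builds on the TAP representation of~\citep{cp} and the algorithms of~\citep{montanari,sellke}.

\begin{lemma}\label{lem:center}
For every $\eta>0$, with high probability there is $m\in[-1,1]^n$ with $\mathcal W_2(\hat\nu_m,\nu_*)\le\eta$ and $\TAP(m)\ge n(\Pc-\eta)$. If the support of $\zeta$ is an interval, a deterministic $O(n^2)$ algorithm finds such an $m$ with high probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sk}]
Take $\eta$ from Theorem~\ref{thm:tap} with $R=h+1$ and accuracy $\varepsilon/2$. Take $m$ from Lemma~\ref{lem:center} with accuracy $\min(\eta,\varepsilon/4)$. By Lemma~\ref{lem:adm}, Theorem~\ref{thm:tap} applies and gives $\Lc(q)\ge n(\Pc-3\varepsilon/4)$. Together with (F2), this proves (a) and (b).

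For (c), test whether $\|W\|\le3$. If not, output the trivial bound $v(\mathbf 1)$. Otherwise the construction returns a selective $(K,L)$-network, whatever $W$ is. Output the estimate of its ELBO from Theorem~\ref{thm:eval}, minus $\varepsilon n$.
\end{proof}

\section{Related Work}

Several lower bounds beyond mean-field can be computed without sampling. Examples are higher-order Jensen bounds~\citep{lk}, Gaussian rounding~\citep{lr}, and the selective circuits of~\citep{shih}. We know of no proof that any of them is asymptotically tight on the SK model. Size lower bounds for circuits that approximate certain grid models in KL divergence appear in~\citep{le}. Layerwise polynomial approximation, which we use in Theorem~\ref{thm:eval}, has been applied to random networks in~\citep{dsv}, and sampling-free estimation of the mean output of random networks is studied in~\citep{mlp}.

Autoregressive networks were proposed as variational distributions for spin systems by Wu, Wang and Zhang~\citep{wwz}, who tested them on small SK instances. Drawing variables under the guidance of message passing is known as decimation~\citep{mrs}. Ghio et al.~\citep{ghio} use methods from statistical physics to argue that autoregressive sampling fails when the decimation path crosses a first-order transition. Admissibility is a condition of the same kind, and Lemma~\ref{lem:adm} verifies it at low temperature.

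Rigorous algorithms for sampling from the SK model or approximating its partition function work within the replica-symmetric phase~\citep{ams,bencs,dlss,dhmr,li}. Several of them give much stronger forms of accuracy than ours. Our guarantee extends to the glassy phase. It is consistent with the impossibility result in~\citep{ams}, because a distribution with $\KL(q\|p)\le\varepsilon n$ may concentrate around a single state.

Closest to our work are two lines of research on the TAP free energy. Chen and Panchenko~\citep{cp} and Chen, Panchenko and Subag~\citep{cps} express $\log Z$ as a constrained maximum of TAP functionals, and the latter compute the correction uniformly over $m$. Their proofs do not produce a tractable distribution. Montanari~\citep{montanari} introduced incremental message passing to find TAP solutions and near-ground states, and Sellke~\citep{sellke} extended it to external fields. Algorithm~\ref{alg:net} borrows the orthogonal increments of that method. It differs in two ways. First, it is driven by the randomness of the drawn variables, which lets it continue past the TAP solution while producing a known amount of entropy. Second, its analysis holds from every admissible starting point. In the proof of Lemma~\ref{lem:adm}, the factorization of the density and the split according to the size of the field are modeled on Lopatto's work on the Parisi measure~\citep{lop-frsb,lop-at}.

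\section{Conclusion}

We have shown that a variational family with exact sampling, exact densities and a deterministically approximable ELBO is asymptotically tight for the SK model at every temperature and field. The construction turns the Onsager correction into the net gain in energy and entropy of an explicit autoregressive distribution.

The result has three limits. First, we give no rate for the constants as $\varepsilon\to0$, and the exponent of the running time in Theorem~\ref{thm:eval} depends on $\varepsilon$. Second, the guarantee is at the exponential scale. An event of probability $e^{-cn}$ under $p$ has probability at most $\varepsilon/c+o(1)$ under $q$, but $q$ need not reproduce the marginals of $p$. Third, for $h>0$ beyond the de Almeida--Thouless line, we keep interval support as a hypothesis for \emph{finding} the network. The Parisi measure in that region is the subject of~\citep{lop-field}, which we do not use. The existence of the network needs no such hypothesis.

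\appendix

\section{Proof of Theorem~\ref{thm:tap}}\label{app:tap}

\subsection{State Evolution}

The next lemma is a case of the state evolution of~\citep{bolt,bm}. We include the proof, by Bolthausen's conditioning argument, because our functions are discontinuous.

\begin{lemma}\label{lem:se}
Let $\ell$ be a random label with finitely many values, $U$ a uniform point of a cube, and $G_1,G_2,\dots$ standard Gaussians, all independent. Let $F_k=F_k(\ell,U,G_1,\dots,G_k)$, for $0\le k\le T$, be bounded, almost everywhere continuous and orthonormal, with $\E[F_kG_j]=0$ for $j<k$. Put $c_0=0$ and $c_k=\E[F_kG_k]$. Take deterministic labels $\ell_i$ whose empirical law converges to that of $\ell$, and independent copies $U_i$ of $U$, independent of $W$. Iterate
\[
f^k_i=F_k(\ell_i,U_i,g^1_i,\dots,g^k_i),\qquad g^{k+1}=Wf^k-c_kf^{k-1}.
\]
Then, in probability, the empirical law of $(\ell_i,U_i,g^1_i,\dots,g_i^{T+1})$ converges weakly to the law of $(\ell,U,G_1,\dots,G_{T+1})$. Moreover, for fixed coefficients $\alpha_k$ and $y=\sum_k\alpha_kf^k$,
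\[
\frac1{2n}\ip{y}{Wy}\to\sum_{k=1}^T\alpha_{k-1}\alpha_kc_k\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Let $u^0,u^1,\dots$ be the Gram--Schmidt unit vectors of $f^0,f^1,\dots$, completed by a fixed rule in degenerate cases. Given the $U_i$ and $Wu^0,\dots,Wu^{k-1}$, the vector $u^k$ is determined, and the compression of $W$ to the orthogonal complement of $u^0,\dots,u^{k-1}$ keeps its Gaussian law. So the component of $\sqrt nWu^k$ orthogonal to $u^0,\dots,u^k$ is conditionally a standard Gaussian on that subspace. Add independent standard Gaussian components along $u^0,\dots,u^k$, and call the result $\gamma^{k+1}$. The vectors $\gamma^1,\gamma^2,\dots$ are independent standard Gaussians in $\mathbb R^n$, independent of the $U_i$. By the symmetry of $W$,
\begin{equation}\label{eq:cond}
\sqrt n\,Wu^k=\gamma^{k+1}+\sum_{j<k}\ip{u^k}{\gamma^{j+1}}u^j+O_P(1),
\end{equation}
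where errors are measured in Euclidean norm.

We show by induction that $g^k=\gamma^k+o_P(\sqrt n)$. Suppose that this holds up to index $k$. By the law of large numbers, the empirical law of $(\ell_i,U_i,g^1_i,\dots,g^k_i)$ converges as claimed. Since the $F_j$ are bounded and almost everywhere continuous, $\frac1n\ip{f^j}{f^{j'}}\to\mathbf 1\{j=j'\}$ for $j,j'\le k$, and $\frac1n\ip{f^k}{\gamma^{j+1}}\to c_k\mathbf 1\{j=k-1\}$ for $j<k$. In particular $f^j=\sqrt nu^j+o_P(\sqrt n)$. Since $\|W\|=O_P(1)$, equation~\eqref{eq:cond} becomes
\[
Wf^k=\gamma^{k+1}+c_kf^{k-1}+o_P(\sqrt n).
\]
This completes the induction. It also gives $\frac1n\ip{f^j}{Wf^k}\to c_k\mathbf 1\{j=k-1\}$ for $j\le k$, which is the last claim.
\end{proof}

\subsection{The Value of the Scalar Model}\label{app:scalar}

We first record three properties of $\bar M_k$. They hold for any grid $t_0<\dots<t_K$, with $G_k$ the normalized Brownian increments, and both for the martingale of Definition~\ref{def:adm} and for that of (F1). Write $\Delta M_k=M_{t_k}-M_{t_{k-1}}$ and $\Delta\bar M_k=\bar M_k-\bar M_{k-1}$.
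\begin{itemize}
\item[(P1)] $\bar M_k$ is a martingale in $[-1,1]$, and it is a Lipschitz function of $G_1,\dots,G_k$.
\item[(P2)] $\E[\Delta\bar M_kG_k]=\E[\Delta M_kG_k]$.
\item[(P3)] The numbers $e_k=\E(\Delta M_k)^2-\E(\Delta\bar M_k)^2$ are nonnegative, and $\sum_ke_k\le\E(M_{t_K}-\bar M_K)^2$.
\end{itemize}
For (P1), note that $M_t$ is a $1$-Lipschitz function of the solution of an equation with additive noise $\beta\,dB$ and $\beta^2$-Lipschitz drift. In Definition~\ref{def:adm}, this solution is $\operatorname{artanh}M_t$, and paths started at $\pm1$ are constant. The Brownian path is a linear function of the $G_k$ plus independent bridges, so Gronwall's inequality gives the Lipschitz bound. Properties (P2) and (P3) follow from $\Delta\bar M_k=\E[\Delta M_k\mid\sigma,G_1,\dots,G_K]$ and the orthogonality of martingale increments.

\begin{lemma}\label{lem:scalar}
In the scalar model of Section~\ref{sec:construct}, all $d_k$ are positive, and the quantity
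\[
\Upsilon_K=\beta\sum_{k=1}^{K-1}\sqrt{d_{k-1}d_k}\,c_k+\E\,\ent(\bar M_\kappa)
\quad\text{satisfies}\quad
\liminf_{K\to\infty}\Upsilon_K\ge\int\ent\,d\nu+\frac{\beta^2}4(1-r)^2 .
\]
\end{lemma}

\begin{proof}
Asymptotic notation here refers to $K\to\infty$ along powers of two, and is uniform in $k$. The $\sigma$-fields generated by $(\sigma,G_1,\dots,G_K)$ increase to one that determines $M_1$. By martingale convergence and (P3), $\sum_ke_k=o(1)$.

We have $d_0=(1-a_1)\E(1-\bar M_0^2)\ge\delta(1-r)>0$. For $1\le k<K$,
\[
N_k-N_{k-1}=\mathbf 1\{\kappa\ge k\}\Delta\bar M_k+\mathbf 1\{\kappa=k\}\big(\sign(\bar M_k-U)-\bar M_k\big),
\]
and the second term has mean zero given $(\sigma,\kappa,G_1,\dots,G_K)$. By (P2) and $aV=1-t$,
\[
\sqrt{d_k}\,c_k=\frac{a_k\beta}{\sqrt\delta}\int_{t_{k-1}}^{t_k}V(t)\,dt=\beta\sqrt\delta\,\big(1-t_k+o(1)\big).
\]
The middle expression is positive, so $d_k>0$. By Jensen's inequality and $(aV)'=-1$,
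\begin{align*}
d_k&=a_k\E(\Delta\bar M_k)^2+(a_k-a_{k+1})\E(1-\bar M_k^2)\\
&\ge a_k\big(V(t_{k-1})-V(t_k)\big)+(a_k-a_{k+1})V(t_k)-e_k=\delta+o(\delta)-e_k .
\end{align*}
Thus $\sqrt{d_k}\ge(1-o(1))\sqrt\delta-\sqrt{e_k}$. Also $\sum_k\sqrt{\delta e_k}\le(\sum_ke_k)^{1/2}=o(1)$. Dropping the nonnegative term $k=1$, we obtain
\[
\beta\sum_{k=1}^{K-1}\sqrt{d_{k-1}d_k}\,c_k\ge\beta^2\int_r^1(1-t)\,dt-o(1)=\frac{\beta^2}2(1-r)^2-o(1).
\]
For the entropy, It\^o's formula gives $\frac d{dt}\E\,\ent(M_t)=-\frac{\beta^2}2V(t)$. Since $\ent$ is concave and $a_k\le a(t)$ for $t\le t_k$,
\[
\E\,\ent(\bar M_\kappa)\ge\E\,\ent(M_{t_\kappa})=\int\ent\,d\nu-\frac{\beta^2}2\sum_{k=1}^{K-1}a_k\int_{t_{k-1}}^{t_k}V(t)\,dt\ge\int\ent\,d\nu-\frac{\beta^2}4(1-r)^2 .
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{All Centers at Once}

\paragraph{Choice of constants.}
We work on the event $\|W\|\le3$. On the cube, $v$ is then $(3\beta+2R)\sqrt n$-Lipschitz. The functional $\nu\mapsto\int\ent\,d\nu+\frac{\beta^2}4(1-\int u^2d\nu)^2$ is uniformly continuous in $\mathcal W_2$. Choose $\eta\le\sqrt\varepsilon/4$ so small that $3\eta(3\beta+2R)\le\varepsilon/4$ and this functional changes by at most $\varepsilon/4$ over distance $2\eta$.

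The laws on $[-1,1]$ form a compact space, so some finite list of admissible laws is $\eta$-dense among all admissible laws. It suffices to treat one $\nu$ in this list and all $m$ with $\mathcal W_2(\hat\nu_m,\nu)\le2\eta$. At the end we take the largest constants over the list, padding with empty blocks. Fix $K$ so large that the bound of Lemma~\ref{lem:scalar} holds up to $\varepsilon/4$ and $\E(M_r-\bar M_0)^2<\eta^2$. Let $\bar m_i=\bar M_0(\sigma_i)$. The vectors $m$ and $\bar m$ are sorted in the same order, so for large $n$ we have $\|m-\bar m\|=\sqrt n\,\mathcal W_2(\hat\nu_m,\hat\nu_{\bar m})\le3\eta\sqrt n$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\Lc(q)\ge v(\bar m)+n\Upsilon_K-o(n),\qquad\|\E_q[x]-\bar m\|^2=o(n),
\end{equation}
uniformly in $J$, $b$ and $m$.

\paragraph{The algorithm is a selective network.}
Take $I_k=\{i:\kappa_i=k\}$, $A_k=J/\beta$ and $z^{k+1}=A_kf^k$. Then $\|A_k\|\le3+R/\beta$ and $|f_i^k|\le2/\sqrt{d_k}$. By (P1) and induction, $g^k_i$ and $f^k_i$ are Lipschitz functions of $(z^1_i,\dots,z^k_i,x_i)$, where we clip the last argument to $[-1,1]$. For $k\le\kappa_i$, the message $g^k_i$ does not involve $x_i$. All the constants are independent of $n$.

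\paragraph{One labeling.}
The algorithm uses $m$ only through the labels $\ell_i=(\sigma_i,\kappa_i)$. Fix the labels, and run the algorithm with a symmetric matrix $A$ in place of $J/\beta$. Put $y=x-\bar m=\sum_k\sqrt{d_k}f^k$, and let $\E_U$ denote the average over the draws. Given a tolerance $\theta_n$, call $A$ \emph{good} for these labels if
\[
\|A\|\le3,\qquad\max_k\big\|\E_U[f^k(f^k)^\top]\big\|_F\le\theta_nn,\qquad
\E_U\Big[\frac\beta2\ip y{Ay}+\sum_i\ent(\mu_i)\Big]\ge n(\Upsilon_K-\theta_n).
\]
We claim that $W$ is good with high probability for some sequence $\theta_n\to0$.

In the scalar model, $N_k$ is a martingale for the filtration that reveals $\ell$ at time $-1$ and $(G_k,N_k)$ at time $k$ (only $N_0$ at time $0$). So the $F_k$ are orthonormal, $\E[F_kG_j]=0$ for $j<k$, and $\E[F_k\mid\ell]=0$. Lemma~\ref{lem:se} shows that $\frac1n[\frac\beta2\ip y{Wy}+\sum_i\ent(\mu_i)]\to\Upsilon_K$ in probability. This quantity is bounded when $\|W\|\le3$, which gives the third condition.

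For the second condition, apply Lemma~\ref{lem:se} with noise $(U,U')$ to the sequence $F_0,\dots,F_{K-1}$ followed by
\[
F_{K+k}=F_k(\ell,U',G_{K+1},\dots,G_{K+k}),\qquad 0\le k<K.
\]
This sequence is orthonormal because $\E[F_k\mid\ell]=0$, and it has $c_K=0$. The iteration therefore consists of two runs of the algorithm with the same $W$ and independent draws. Hence $\frac1n\ip{f^k}{f^{K+k}}\to0$ in probability. The claim follows from bounded convergence and the identity $\|\E_U[f^k(f^k)^\top]\|_F^2=\E_{U,U'}\ip{f^k}{f^{K+k}}^2$.

\paragraph{All labelings.}
There are at most $K^{2n}$ labelings, and any two that can occur differ by a permutation of the sites. So their sets of good matrices have the same probability, which is at least $1/2$ for large $n$. In the Frobenius norm, $W$ is an isotropic Gaussian with variance $2/n$ in each direction. By Gaussian isoperimetry, it is farther than $R'$ from one such set with probability at most $e^{-nR'^2/4}$. Take $R'=2\sqrt{1+2\log K}$. Then with probability at least $1-e^{-n}$, every labeling has a good matrix $A$ with $\|W-A\|_F\le R'+1$.

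On this event, fix $J$, $b$ and $m$, and let $A$ be such a matrix for the labels of $m$. The matrix $\tilde A=J/\beta$ satisfies $\|\tilde A-A\|_F=O(1)$. Run the algorithm with $A$ and with $\tilde A$, using the same $U_i$, and mark the second run with tildes. Then
\[
\E_U\|\tilde A\tilde f^k-Af^k\|^2\le2\|\tilde A\|^2\,\E_U\|\tilde f^k-f^k\|^2+2\|\tilde A-A\|_F^2\,\theta_nn .
\]
Also $\Prob_U(\tilde x_i\ne x_i)=\frac12\E_U|\tilde\mu_i-\mu_i|$, and all other steps are Lipschitz. By induction over rounds, $\E_U(\|\tilde x-x\|^2+\|\tilde\mu-\mu\|^2)=o(n)$. Since $q$ is the law of $\tilde x$ and $\ent$ is uniformly continuous, equation~\eqref{eq:elbo} gives $\Lc(q)=\E_U[v(x)+\sum_i\ent(\mu_i)]+o(n)$.

To finish, expand
\[
v(x)=v(\bar m)+\frac\beta2\ip y{Ay}+\ip{J\bar m+b}{y}+\frac12\ip y{(J-\beta A)y}.
\]
We have $\E_U[yy^\top]\preceq K\sum_kd_k\E_U[f^k(f^k)^\top]$, so $\|\E_Uy\|^2\le\|\E_U[yy^\top]\|_F=o(n)$. The last two terms in the expansion therefore have expectation $o(n)$. The third condition on $A$ now gives the first part of~\eqref{eq:goal}. The bounds on $\E_Uy$ and $\tilde x-x$ give the second. All error terms are uniform in $J$, $b$ and $m$. \qed

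\section{Proof of Lemma~\ref{lem:center}}\label{app:center}

If $r=0$, then $h=0$ by (F3), and $\Pc=\log2+\beta^2/4$. In that case we take $m=0$. From now on $r>0$.

\subsection{Existence}

For a continuous function $\psi$ on $[-1,1]$, let
\[
\Lambda(\psi)=\lim_{\delta\downarrow0}\lim_{n\to\infty}\frac1n\,\E\max\Big\{v(m)+\sum_i\psi(m_i)\ :\ m\in[-1,1]^n,\ \big|\|m\|^2/n-r\big|<\delta\Big\}.
\]
Let $\Phi^\psi$ solve the equation in~\eqref{eq:pde} on $[0,r]$ with terminal value $\Phi^\psi(r,x)=\max_{|u|\le1}(ux+\psi(u))$. Chen and Panchenko~\citep[Theorems 1 and 5]{cp} prove that
\begin{equation}\label{eq:cp}
\Lambda(\ent)=\Pc-\frac{\beta^2}4(1-r)^2,\qquad\Lambda(\psi)\le\Phi^\psi(0,h)-\frac{\beta^2}2\int_0^rt\zeta(t)\,dt .
\end{equation}
Since $\Phi^\ent=\Phi-\beta^2(1-r)/2$, the inequality is an equality at $\psi=\ent$. We perturb $\psi$ to identify the empirical law of a maximizer.

Let $\varphi$ be Lipschitz, let $\lambda$ be small and of either sign, and put $w=\Phi^{\ent+\lambda\varphi}-\Phi^\ent$. Because $\ent''\le-1$, we have $w(r,x)\le\lambda\varphi(\tanh x)+O(\lambda^2)$ uniformly in $x$. The function $w$ is bounded and solves
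\[
\partial_tw+\tfrac{\beta^2}2\big(w_{xx}+2\zeta\Phi_xw_x+\zeta w_x^2\big)=0.
\]
As $\zeta(t)\le1$, the process $e^{w(t,X_t)}$ is a submartingale. Hence $w(0,h)\le\log\E e^{w(r,X_r)}$, and~\eqref{eq:cp} gives
\[
\Lambda(\ent+\lambda\varphi)\le\Lambda(\ent)+\lambda\int\varphi\,d\nu_*+O(\lambda^2).
\]
Let $m$ attain the maximum for $\psi=\ent$ and a small $\delta$. The normalized maxima concentrate around their means by Gaussian concentration, and $m$ is feasible for the perturbed problem. Therefore
\[
\lambda\int\varphi\,d\hat\nu_m\le\lambda\int\varphi\,d\nu_*+O(\lambda^2)+o_\delta(1)+o_P(1).
\]
By compactness, closeness of the integrals of finitely many Lipschitz functions $\varphi$ forces $\mathcal W_2(\hat\nu_m,\nu_*)\le\eta$. Apply the last display to these functions with both signs of a small $\lambda$, and then take $\delta$ small. The first identity in~\eqref{eq:cp} gives $\TAP(m)\ge n(\Pc-\eta)$ with high probability.

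\subsection{Algorithm}

Suppose that the support of $\zeta$ is $[r_0,r]$. We give a version of the algorithms of~\citep{montanari,sellke} that fits Lemma~\ref{lem:se}. Let $M_t=\Phi_x(t,X_t)$ and $\Gamma(t)=\E M_t^2$. Then $\Gamma'(t)=\beta^2\E\Phi_{xx}(t,X_t)^2>0$, and $\Gamma(t)=t$ on $[r_0,r]$.

First, we choose a grid. Suppose that $r_0>0$. On $[0,r_0]$ we have $X_t=h+\beta B_t$, and $\Phi_{xx}(t,X_t)$ is a martingale. Its second moment is strictly increasing, since $\Phi_{xx}(t,\cdot)$ is positive and integrable and so is not constant. Thus $\Gamma$ is strictly convex on $[0,r_0]$, and (F3) gives $t<\Gamma(t)<r_0$ on $[0,r_0)$. The sequence $t_0=0$, $t_{k+1}=\Gamma(t_k)$ therefore increases to $r_0$, and we stop it at a large index $l$. If $r_0=0$, we take $l=0$ and $t_0=0$. In both cases, we complete the grid by dividing $[t_l,r]$ into $2^j$ steps of equal length $\delta$, ending at $t_K=r$.

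Define $\bar M_k$ on this grid as in Appendix~\ref{app:scalar}, with no label. Put $F_0=1$ and $d_0=M_0^2$, noting that $M_0\ge0$. For $k\ge1$, put $d_k=\E(\Delta\bar M_k)^2$ and $F_k=\Delta\bar M_k/\sqrt{d_k}$, where $d_k>0$ by (P2). Run the iteration of Lemma~\ref{lem:se}, which here uses no randomness, and output
\[
m=\sum_{k=0}^K\sqrt{d_k}f^k,\qquad\text{that is,}\qquad m_i=\bar M_K(g^1_i,\dots,g^K_i)\in[-1,1].
\]
The law $\hat\nu_m$ converges to that of $\bar M_K$. The variable $M_r$ depends on $B$ only through $B_{t_l}$ and the later increments, so $\bar M_K\to M_r$ in $L^2$ as $j\to\infty$. This gives the Wasserstein bound, and also $\sum_ke_k\to0$.

Next, we compute the energy. By Lemma~\ref{lem:se} and (P2),
\[
\frac1{2n}\ip m{Wm}\to\sum_{k=1}^K\sqrt{\frac{d_{k-1}}{t_k-t_{k-1}}}\int_{t_{k-1}}^{t_k}\beta\,\E\Phi_{xx}(t,X_t)\,dt .
\]
For $k\le l$ we have $\bar M_k=M_{t_k}$, so the square root equals $1$ by the choice of grid. For $k\ge2$ with $t_{k-2}\ge r_0$ we have $d_{k-1}=\delta-e_{k-1}$, so the square root is at least $1-e_{k-1}/\delta$. The other terms are nonnegative, and their intervals have total length at most $r_0-t_l+2\delta$. Since $\Phi_{xx}\le1$ and $\E[M_rB_r]=\int_0^r\beta\,\E\Phi_{xx}(t,X_t)\,dt$, the sum is at least
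\[
\E[M_rB_r]-\beta\Big(r_0-t_l+2\delta+\sum_ke_k\Big).
\]
Take $l$ and then $j$ large. With high probability, $\TAP(m)/n\ge\Theta-\eta$, where
\[
\Theta=\beta\,\E[M_rB_r]+h\,\E M_r+\E\,\ent(M_r)+\frac{\beta^2}4(1-r)^2 .
\]

Finally, we check that $\Theta=\Pc$. Put $I=\beta^2\int_0^r\zeta(t)\Gamma(t)\,dt=\beta^2\int_0^rt\zeta(t)\,dt$. It\^o's formula for $\Phi(t,X_t)$ and the martingale property of $M$ give
\[
\E\log2\cosh X_r=\Phi(0,h)+\frac I2-\frac{\beta^2}2(1-r),\qquad
\E[X_rM_r]=h\,\E M_r+I+\beta\,\E[M_rB_r].
\]
The difference of these two quantities is $\E\,\ent(M_r)$. Hence
\[
\Theta=\Phi(0,h)-\frac I2-\frac{\beta^2}4(1-r^2)=\Phi(0,h)-\frac{\beta^2}2\int_0^1t\zeta(t)\,dt=\Pc ,
\]
which completes the proof. \qed

\end{document}
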